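# What Did Every Version Do? Optimal Assessment of a Machine Learning API's History

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine learning (ML) prediction API is updated many times, and each query to it costs money. We ask how many queries are needed to learn the confusion matrix of *every* version. Suppose there are $T$ versions, and let $V$ be the average number of times a data point's prediction changes. If old versions can still be queried, we show that $O((1+V)/\epsilon^2+T/\epsilon)$ queries give root mean squared Frobenius error $\epsilon$ for each version, and that this is optimal. The bound has no logarithmic factors and does not depend on the number of labels. Our algorithm, AHA, needs no information about when or how much the API changed. We also determine what is lost under weaker access. For a gradually changing API, reporting in real time costs exactly one logarithmic factor. Losing the old versions, or fixing the queries in advance, costs exactly two. The same separation holds when all reports must be accurate simultaneously.

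## 1 Introduction

Commercial prediction APIs change over time. Chen, Cai, Zaharia and Zou [1] documented such shifts and proposed to measure them by the change in the confusion matrix on a fixed labeled dataset. Their algorithm, MASA, assesses one shift. It lowers the cost by sampling more where the API's predictions are more uncertain.

A long-lived API has many versions, and an auditor may need to know how each one performed. Assessing $T$ versions separately takes order $T/\epsilon^2$ queries in the worst case. This is wasteful when consecutive versions agree on most inputs. But the auditor does not know which inputs changed or when, and a prediction can change and then change back. A binary search between two versions would miss such a change.

How much does the whole history cost, and how much does it help if the provider keeps old versions available? We find that with such an archive, a history in which the average prediction changes once costs only a constant factor more than a single version, plus $O(1/\epsilon)$ queries per update.

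**Contributions.**

1. We show that $O(1+k)$ expected queries give an unbiased estimate of an entire label sequence with $k$ changes. Its variance, averaged along the sequence, is $O(k)$ whatever the length (Lemma 1).
2. We build AHA from this estimate. It is accurate at every version and has optimal query cost (Theorem 2).
3. We give matching upper and lower bounds for real-time reporting, for APIs without an archive, and for non-adaptive queries (Theorem 3).

**Related Work.**

**Assessing one update:** Besides [1], recent work certifies an update by labeling only the inputs on which two models disagree [2], and detects changes using sensitive inputs [3]. Zhang et al. [4] prove a logarithmic gain from adaptivity in measuring regressions between two stochastic models. Their gain comes from choosing how often to repeat a query. Our API is deterministic, and our gain comes from choosing which version to query.

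**Slowly varying sequences:** Dharangutte and Musco [5] track the trace of a changing matrix through damped differences. Woodruff, Zhang and Zhang [6] use a binary tree of differences, with a squared logarithmic overhead, and prove lower bounds that match up to logarithms. The closest work is by Gokhale, Khodak and Silwal [7], who extend [5] to Monte Carlo integration, with real-time reports and access to past functions. If update $t$ changes a known fraction $\rho_t$ of predictions, their Theorem 1 tracks accuracy with failure probability $\delta$ using
$$O\Big(\big(\epsilon^{-2}(1+\textstyle\sum_t\sqrt{\rho_t})+T/\epsilon\big)\log(T/\delta)\Big)$$
queries. Transferring the tree of [6] to our problem replaces $\sqrt{\rho}$ by $\rho$ times a squared logarithm. We show that an archive removes one of these logarithms in real time and both in hindsight.

**Repeated surveys and multilevel methods:** Revisiting sampled units to estimate change is classical [8]. Trees of differences are a form of multilevel Monte Carlo [9, 10], where the same squared logarithm appears in the critical case. Heinrich [11] showed that adaptivity can help in randomized parametric integration over $L_p$ balls. We use a different property, namely that two labels are either equal or a fixed distance apart.

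**Techniques:** We use inverse-probability weights [12], randomized telescoping sums in the spirit of [13], the Calderón–Zygmund stopping rule [14], the van Trees inequality [15] and confidence amplification [16]. The bumps in our lower bounds are the logarithmic cutoff functions of potential theory.

## 2 The API History Problem

Let $D$ be a finite dataset with known labels $y(x)\in[L]$, where $L\ge2$. A *history* is a sequence of classifiers $\hat y_1,\dots,\hat y_T:D\to[L]$, fixed in advance. A query $(x,t)$ returns $\hat y_t(x)$. Random points are drawn uniformly from $D$, with replacement.

Let $\phi_t(x)$ be the $L\times L$ matrix with a one in position $(y(x),\hat y_t(x))$ and zeros elsewhere. The confusion matrix of version $t$ is $C_t=\mathbb E_x\phi_t(x)$, and the shifts of [1] are the differences $C_t-C_s$. We write $\|\cdot\|$ for the Frobenius norm. The *churn* [17] of update $t$ and the total churn are
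$$\rho_t=\Pr_x[\hat y_t(x)\ne\hat y_{t-1}(x)],\qquad V=\sum_{t=2}^T\rho_t .$$

A *monitor* is a randomized algorithm that makes queries and reports $\hat C_1,\dots,\hat C_T$. Its cost is its expected number of queries. We consider two guarantees:

- **Each version:** $\mathbb E\|\hat C_t-C_t\|^2\le\epsilon^2$ for every $t$.
- **All versions at once:** $\Pr[\max_t\|\hat C_t-C_t\|>\epsilon]\le\delta$.

By default the monitor has an *archive* and works in *hindsight*: it queries versions in any order and reports at the end. We also study three restrictions. A *real-time* monitor reports $\hat C_t$ before querying any version later than $t$. A monitor with *no archive* queries versions in nondecreasing order. A *non-adaptive* monitor chooses all queries before seeing any answer.

## 3 AHA: API History Assessment

AHA first arranges the versions so that churn is spread roughly evenly. It then sketches the histories of random points, and takes additional sketches where their variance is large. All proofs are in Appendix B.

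### 3.1 Version Partitioning

Let $M$ be a power of four, of order $1/\epsilon$. For each $t\ge2$, draw a Poisson$(M)$ number of fresh points and query them on versions $t-1$ and $t$. Let $K_t$ be the number of disagreements, and set $K_1=K_{T+1}=0$.

List the versions in order, repeating version $t$ in $K_t+1+K_{t+1}$ consecutive *slots*. The $(K_t+1)$-th of these is its *home slot*. Querying a slot means querying its version. Cut the list into *blocks* of $M$ slots, padding the last with copies of version $T$.

Split each block repeatedly into four equal intervals, down to single slots. The resulting intervals, including the block, are *cells*. We write $\langle F\rangle_J$ for the average of a function $F$ over a cell $J$, and $V(J)$ for the total churn between consecutive slots of $J$.

### 3.2 Sketching the History of One Point

Fix a point $x$. Let $z_s$ be its predicted label in slot $s$, and let $e_j$ be the matrix with a single one in position $(y(x),j)$. Given a cell $I$ and a label $j$ that occurs in it, Algorithm 1 estimates the function $s\mapsto e_{z_s}-e_j$.

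> **Algorithm 1: Sketch$(I,j)$.**
>
> 1. Set $S=0$. Query a uniform slot $s_0\in I$ and let $j'=z_{s_0}$. If $j'=j$, return $S$.
> 2. Visit the cells $J\subsetneq I$ that contain $s_0$, from largest to smallest. At each one:
>    - Let $S',S''$ be independent runs of Sketch$(J,j')$.
>    - On $J$, add $\frac{|I|}{|J|}\big(e_{j'}-e_j+\frac12(S'+S'')\big)$ to $S$.
>    - Query a fresh uniform slot of $J$. If its label is not $j$, return $S$.

The loop ends at $J=\{s_0\}$ at the latest. The first query looks for deviations of all lengths at once, and further queries are spent only if it finds one. Averaging two recursive runs halves their variance. It also doubles their cost, which is affordable because each cell is at most a quarter of the previous one.

**Lemma 1.** *Suppose that $j$ occurs in $I$ and that the label changes $k$ times in $I$. Then Sketch$(I,j)$ makes at most $1+6k$ queries in expectation, and $\mathbb ES(s)=e_{z_s}-e_j$ for all $s\in I$. Moreover, $u(s)=\mathbb E\|S(s)\|^2/|I|$ satisfies*
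$$\max_{s\in I}u(s)\le8,\qquad\sum_{s\in I}u(s)\le72k .$$

To *sketch $x$ on $I$*, we query the first slot of $I$ and use its label as $j$. We denote the resulting function $u$ by $u_x$. It is determined by the labels of $x$ on $I$.

### 3.3 An Uncertainty-aware Allocation

Lemma 1 controls the variance of an average slot, but a particular slot can be much worse. AHA therefore locates the uncertain slots with a pilot sample. The function $U$ below plays the role that the uncertainty score plays in MASA.

> **Algorithm 2: Refine$(I,i)$.**
>
> 1. Draw $M$ fresh pilot points and query each on all of $I$. Let $U=\sum_xu_x$, summed over the pilot.
> 2. Call a cell *hot* if it is maximal among the cells $J\subseteq I$ with $\langle U\rangle_J>4\langle U\rangle_I$.
> 3. Sketch $2^iM|I|$ fresh points on $I$, and let $\bar S$ be the average sketch.
> 4. At slots $s$ outside the hot cells, return $\bar S(s)-\langle\bar S\rangle_I$.
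> 5. On each hot cell $J$, return $\langle\bar S\rangle_J-\langle\bar S\rangle_I+{}$Refine$(J,i+1)$.

For each block $B$, AHA estimates the average confusion matrix over $B$ from $M^2$ independent uniform point–slot pairs, and adds Refine$(B,0)$. It reports the value at the home slot of version $t$ as $\hat C_t$.

**Theorem 2.** *For every $\epsilon\in(0,1)$, there is a choice of $M=\Theta(1/\epsilon)$ such that, on every dataset and every history, AHA satisfies $\mathbb E\|\hat C_t-C_t\|^2\le\epsilon^2$ for all $t$ and has cost*
$$O\Big(\frac{1+V}{\epsilon^2}+\frac T\epsilon\Big).$$
*Conversely, let $\epsilon$ be sufficiently small and $1\le V\le T$. On some dataset, every monitor with this guarantee on all histories of total churn at most $V$ has cost $\Omega(V/\epsilon^2+T/\epsilon)$ on one of them. All constants are absolute.*

### 3.4 The Value of the Archive

To compare the forms of access, suppose that $\rho_t\le\rho$ for all $t$, with $\rho$ known. Put
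$$\tau=\max(\rho,\epsilon),\qquad\Lambda=\ln\frac1\tau,\qquad\ell=\ln\frac{\rho T}{\tau\delta}.$$

**Theorem 3.** *There is an absolute constant $\tau_0>0$ such that the following holds for $\tau\le\tau_0$, $T\ge1/\rho$ and $\delta\le1/4$. Up to absolute constant factors, the optimal cost, in the worst case over datasets and such histories, is:*

| Access | Each version | All versions at once |
|---|---|---|
| Archive, hindsight | $\rho T/\epsilon^2$ | $\rho T\ell/\epsilon^2$ |
| Archive, real time | $\rho T\Lambda/\epsilon^2$ | $\rho T\Lambda\ell/\epsilon^2$ |
| No archive, or non-adaptive | $\rho T\Lambda^2/\epsilon^2$ | $\rho T\Lambda^2\ell/\epsilon^2$ |

*The last row holds both in real time and in hindsight.*

An archive without adaptivity saves at most a constant factor, and so does adaptivity without an archive. Together they save a factor $\Lambda^2$. The upper bound in the last row is the tree of [6]. The second row uses a separate algorithm, which follows only those points that it has caught disagreeing with a recent version.

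## 4 Conclusion

With an archive, the cost of assessing an API's history is set by its total churn, together with a small charge per version. Real-time reporting and the retirement of old versions each add one logarithmic factor. It remains open how many versions a provider must keep, and how many rounds of adaptivity a monitor needs, to obtain the full saving.

## Appendix

**Outline.** Section A discusses limitations. Section B contains the proofs.

## A Limitations

The results count queries rather than computation. We have not optimized the constants and report no experiments. The API is deterministic and does not react to the monitor. The lower bounds use large datasets, since a small dataset may be cheaper to query exhaustively.

## B Proofs

### B.1 Useful Lemmas

The first lemma says that churn is evenly spread around each home slot.

**Lemma 4.** *Fix a version $t$, and let $G$ be the maximum of $MV(I)/|I|$ over the cells $I$ containing its home slot. Then $\mathbb EG\le6$.*

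*Proof.* The $K_s$ are independent Poisson$(M\rho_s)$ variables. Suppose $I$ meets versions $a,\dots,b$, where $a\le t\le b$. Then $V(I)=\sum_{a<s\le b}\rho_s$. Besides the home slot, $I$ contains the first $K_s$ slots of version $s$ for $a<s\le t$, and the last $K_s$ slots of version $s-1$ for $t<s\le b$. Hence
$$\frac{MV(I)}{|I|}\le\frac{\sum_{a<s\le t}M\rho_s}{1+\sum_{a<s\le t}K_s}+\frac{\sum_{t<s\le b}M\rho_s}{1+\sum_{t<s\le b}K_s}.$$
On each side of $t$, realize the counts as increments of a unit-rate Poisson process with arrival times $\Gamma_1,\Gamma_2,\dots$. The corresponding fraction is at most $\sup_j\Gamma_j/j$. The sequence $\Gamma_j/j$ is a reverse martingale, so Doob's inequality bounds the mean of its supremum by $2(\mathbb E\Gamma_1^2)^{1/2}<3$. ∎

The second lemma is the building block for real-time reports.

**Lemma 5.** *Consider versions $0,\dots,b-1$ with churn at most $\eta$ per step, where $b^2\eta\le2$. For every integer $n\ge1$, a real-time monitor with an archive can estimate each $C_t-C_0$ without bias and with variance at most $2\eta(1+\ln b)/n$, at cost at most $4nb$.*

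*Proof.* At each step $s\ge1$, query $n$ fresh points on versions $0$ and $s$, and *flag* those that disagree. Query each flagged point on all $b$ versions, taking future versions as they arrive. A point is flagged with probability at most $b\eta$, so it costs at most $2+b^2\eta\le4$ queries in expectation.

Let $A_t(x)=\#\{s\le t:\hat y_s(x)\ne\hat y_0(x)\}$. At step $t$, report
$$\frac1n\sum_{s\le t}\ \sum_{x\text{ flagged at }s}\frac{\phi_t(x)-\phi_0(x)}{A_t(x)} .$$
A point $x$ would be flagged at exactly $A_t(x)$ of the steps, and $A_t(x)\ge1$ whenever $\phi_t(x)\ne\phi_0(x)$. So the report is unbiased. By independence, its variance is at most
$$\frac2n\,\mathbb E_x\frac{\mathbf 1\{\hat y_t(x)\ne\hat y_0(x)\}}{A_t(x)},$$
with $0/0=0$. If the indicator is one and the latest change of $x$ occurred at step $t-a+1$, then $A_t(x)\ge a$. For each $a$, this event has probability at most $\eta$. The expectation is therefore at most $\eta\sum_{a\le b}1/a$. ∎

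The third lemma turns a bound on information into a lower bound on cost. Let $\xi\in[-8\epsilon,8\epsilon]^d$ be unknown. An observer sees a random seed whose law does not depend on $\xi$, followed by a bounded number of signs. Given the past, each sign has a mean $\nu(\xi)\in(-1,1)$ that is affine in $\xi$.

The observer announces $\hat\psi_1,\dots,\hat\psi_d$ in this order, at stopping times. The targets $\psi_i(\xi)$ are affine, with $\partial_i\psi_i=1$ and $\partial_j\psi_i=0$ whenever $|i-j|\ge r$, for an integer $r\ge1$. Define
$$F_i=\sum\frac{(\partial_i\nu)^2}{\min_\xi(1-\nu(\xi)^2)},$$
where the sum runs over the signs seen before $\hat\psi_i$ is announced.

**Lemma 6.** *Suppose that $\mathbb E_\xi\sum_iF_i\le W$ for all $\xi$.*

*(a) If $\mathbb E_\xi(\hat\psi_i-\psi_i)^2\le3\epsilon^2$ for all $i$ and $\xi$, then $W\ge d/(6\epsilon^2)$.*

*(b) If $\Pr_\xi[\max_i|\hat\psi_i-\psi_i|\ge2\epsilon]\le\delta'\le1/3$ for all $\xi$, then*
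$$W\ge\frac d{32\epsilon^2}\Big(\frac23\ln\max\Big\{\frac1{\delta'},\frac d{2r}\Big\}-\ln2\Big).$$

*Proof.* (a) Give the coordinates independent priors with density $(8\epsilon)^{-1}\cos^2(\pi\xi_i/16\epsilon)$. This density vanishes at the endpoints and has Fisher information $I_0=\pi^2/(64\epsilon^2)$. For such a prior, the van Trees inequality [15] says that any estimate of $\xi_i$ plus a constant has Bayes squared error at least $1/(\mathbb EI+I_0)$, where $I$ is the Fisher information of the data.

The scores of successive signs are martingale differences, so $I\le\mathbb E_\xi F_i$. Apply the inequality with the other coordinates fixed, and then average over them. This gives $\mathbb EF_i\ge(1/3-\pi^2/64)/\epsilon^2\ge1/(6\epsilon^2)$. Now sum over $i$.

(b) Consider the $d2^{d-1}$ edges of the cube $\{0,4\epsilon\}^d$. For an edge in direction $i$, let $\xi$ be its upper endpoint and $\xi'$ its lower endpoint. Let $E$ be the event that $|\hat\psi_j-\psi_j(\xi)|<2\epsilon$ for all $j\le i$. Then $\Pr_\xi[E]\ge2/3$ and $\Pr_{\xi'}[E]\le\delta'$.

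The KL divergence between signs with means $\nu$ and $\nu'$ is at most $(\nu-\nu')^2/(1-\nu'^2)$. The chain rule up to announcement $i$, followed by data processing, gives
$$16\epsilon^2\,\mathbb E_\xi F_i\ge\tfrac23\ln\big(1/\Pr\nolimits_{\xi'}[E]\big)-\ln2 .$$
The left side averages to at most $32\epsilon^2W/d$ over the edges.

Fix $\xi'$. The events of its upward edges in directions $i$ and $j\ge i+r$ are disjoint. Indeed, they place $\hat\psi_i$ within less than $2\epsilon$ of $\psi_i(\xi')+4\epsilon$ and of $\psi_i(\xi')$, respectively. So the probabilities under $\xi'$ of all its upward events sum to at most $r$. The average of $\Pr_{\xi'}[E]$ over all edges is thus at most $\min\{\delta',2r/d\}$. Jensen's inequality completes the proof. ∎

### B.2 Proof of Lemma 1

We use induction on $|I|$. If $k=0$, all labels equal $j$, and the algorithm returns zero after one query. This covers $|I|=1$. Now let $k\ge1$. Throughout, $J$ ranges over proper subcells of $I$ and $j'$ over labels other than $j$. In every recursive call the label $j'$ occurs in $J$, so the induction hypothesis applies.

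Let $d_j(J)$ be the fraction of slots of $J$ with label $j$, and let $k(J)$ be the number of changes in $J$. Put
$$\pi_{J,j'}=d_{j'}(J)\prod_{J\subsetneq J'\subsetneq I}d_j(J'),\qquad\pi_J=\sum_{j'}\pi_{J,j'}=(1-d_j(J))\prod_{J\subsetneq J'\subsetneq I}d_j(J').$$
The loop visits $J$ with label $j'$ with probability $\frac{|J|}{|I|}\pi_{J,j'}$. Terms with $\pi_{J,j'}=0$ are omitted below. For each slot $s$, telescoping gives
$$\sum_{J\ni s}\pi_J=1-\prod_{J\ni s}d_j(J)\le1,\quad\text{with equality if }z_s\ne j. \tag{1}$$
Summing (1) over all slots, and then over the slots at which a change occurs, gives
$$\sum_J\frac{|J|}{|I|}\pi_J\le1,\qquad\sum_J\pi_Jk(J)\le k. \tag{2}$$

We also need
$$\sum_J\pi_J\le9k. \tag{3}$$
By (2), nonconstant cells contribute at most $k$. The children of $I$ contribute at most $4$. Every remaining cell with $\pi_J>0$ has a constant label other than $j$, and has a parent $P\ne I$ with $d_j(P)>0$. Thus $P$ is nonconstant. It has at most $4(1-d_j(P))$ such children, each with $\pi_J\le\prod_{P\subsetneq J'\subsetneq I}d_j(J')$. These children contribute at most $4\pi_P$. The total is at most $k+4+4k\le9k$.

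**Mean.** Let $X(s)$ be the sum of $|I|/|J|$ over the visited cells containing $s$. Condition on the queries made outside the recursive calls. By induction, the conditional mean of $S(s)$ is $X(s)(e_{z_s}-e_j)$. It vanishes if $z_s=j$. Otherwise $\mathbb EX(s)=1$ by (1).

**Second moment.** The terms of $X(s)$ are distinct powers of four. So $X(s)$ is at most $4/3$ times its largest term, and
$$\mathbb EX(s)^2\le2\sum_{J\ni s}\pi_J\frac{|I|}{|J|}.$$
The recursive calls are conditionally independent, and $\|e_{z_s}-e_j\|^2\le2$. Write $u_{J,j'}$ for the function $u$ of Sketch$(J,j')$. The average of two runs has variance at most $|J|u_{J,j'}(s)/2$. Adding the squared conditional mean and the conditional variance, and dividing by $|I|$, gives
$$u(s)\le\sum_{J\ni s}\sum_{j'}\pi_{J,j'}\Big(\frac4{|J|}+\frac12u_{J,j'}(s)\Big).$$
By (1) and induction, $u(s)\le4+4=8$. By (2), (3) and induction,
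$$\sum_su(s)\le4\sum_J\pi_J+36\sum_J\pi_Jk(J)\le72k .$$

**Cost.** By induction, (2) and $|J|\le|I|/4$, the expected number of queries is at most
$$1+\sum_J\frac{|J|}{|I|}\pi_J\big(1+2(1+6k(J))\big)\le4+3k\le1+6k.\qquad∎$$

### B.3 Proof of Theorem 2: Upper Bound

**Cost.** The hot cells of a call on $I$ are disjoint proper subcells of $I$. By their definition, their total size is at most $|I|/4$. So the calls at depth $i$ in a block $B$ have total size at most $4^{-i}M$.

By Lemma 1, a call on $I$ at depth $i$ costs at most $M|I|+2^iM|I|(2+6V(B))$, apart from its recursive calls. The block therefore costs at most
$$M^2+\sum_{i\ge0}2^{-i}M^2(3+6V(B))=M^2(7+12V(B)).$$
The expected number of blocks is at most $1+T/M+2V$, and $\sum_BV(B)\le V$. Version partitioning costs at most $2MT$. The total is $O(M^2(1+V)+MT)$.

**Error.** Fix a version with home slot $s$, and condition on the list of slots. The pilots alone determine which calls are made. The report at $s$ is the estimated block average, plus one term
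$$\langle\bar S\rangle_J-\langle\bar S\rangle_I$$
for each call whose cell $I$ contains $s$. Here $J$ is the hot cell containing $s$, or $\{s\}$ if there is none. Given the pilots, these terms are independent with means $\langle C\rangle_J-\langle C\rangle_I$. The means telescope, so the report is unbiased and the variances add. The block average has variance at most $M^{-2}$.

Consider the call at depth $i$, and condition on the pilots at smaller depths. Let $\mu=\mathbb EU=M\mathbb E_xu_x$. Let $\mu^*$ be the largest value of $\langle\mu\rangle_{J'}$ over cells $J'$ with $s\in J'\subseteq I$ that are not contained in a hot cell. These cells include $I$, and either $J$ or its parent. Hence $\langle\mu\rangle_I\le\mu^*$ and $\langle\mu\rangle_J\le4\mu^*$.

By Jensen's inequality, the sketch $S$ of a random point satisfies $\mathbb E\|\langle S\rangle_J\|^2\le|I|\langle\mu\rangle_J/M$, and likewise for $I$. Given the pilot, the term therefore has variance at most
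$$\frac{2(\langle\mu\rangle_J+\langle\mu\rangle_I)}{2^iM^2}\le\frac{10\mu^*}{2^iM^2}. \tag{4}$$

It remains to bound $\mathbb E\mu^*$. For $w>0$, let $J_w$ be the largest cell with $s\in J_w\subseteq I$ and $\langle\mu\rangle_{J_w}>w$, if one exists. This cell does not depend on the pilot. If $\mu^*>w$, then $J_w$ exists and is not contained in a hot cell, so $\langle U\rangle_{J_w}\le4\langle U\rangle_I$.

Put $a_x=\langle u_x\rangle_I/8$ and $b_x=\langle u_x\rangle_{J_w}/32$. Both lie in $[0,1]$ by Lemma 1, so
$$e^{a_x-b_x}\le(1+2a_x)(1-b_x/2)\le1+2a_x-b_x/2 .$$
The $M$ pilot points are independent, and Markov's inequality gives
$$\Pr[\mu^*>w]\le\Pr\Big[\sum_x(a_x-b_x)\ge0\Big]\le\exp\Big(\frac{\langle\mu\rangle_I}4-\frac w{64}\Big).$$
Integrating yields $\mathbb E\mu^*\le16\langle\mu\rangle_I+64$.

By Lemma 1, $\langle\mu\rangle_I\le72MV(I)/|I|\le72G$, with $G$ as in Lemma 4. Summing (4) over $i$ and applying Lemma 4 shows that $\mathbb E\|\hat C_t-C_t\|^2=O(M^{-2})$. Take $M$ to be the smallest power of four above a sufficiently large constant times $1/\epsilon$. ∎

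### B.4 Proof of Theorem 3: Upper Bounds

Keep every $h$-th version, starting from the first, where $h=\lceil\epsilon/(4\rho)\rceil$. For each other version, repeat the latest report. This adds error at most $\sqrt2\rho(h-1)\le\epsilon/2$. There remain $T'=O(\rho T/\tau)$ versions, with churn at most $2\tau$ per step. It suffices to estimate these with error $\epsilon/2$.

**Archive, hindsight.** The upper bound of Theorem 2 gives cost $O((1+\rho T)/\epsilon^2+T'/\epsilon)=O(\rho T/\epsilon^2)$.

For the other two rows, let $p=\Theta(\Lambda)$ be the largest integer with $2^{-p}\ge2\tau$. Split the kept versions into $O(\rho T)$ groups of at most $2^p$ consecutive versions, each indexed from $0$. In each group, estimate $C_0$ from $n$ fresh points, where $n$ is an integer equal to a large constant times $p/\epsilon^2$, rounded up.

**Archive, real time.** Put $p_0=p$ and $p_{i+1}=\lfloor p_i/2\rfloor$, stopping at zero. Let $t_i$ be $t$ rounded down to a multiple of $2^{p-p_i}$. Then
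$$C_t=C_0+\sum_{i:\,p_i\ge1}(C_{t_i}-C_{t_{i+1}}).$$
At level $i$, split the multiples of $2^{p-p_i}$ into windows of $b_i=2^{\lceil p_i/2\rceil}$ versions. Version $t_i$ lies in the window that starts at $t_{i+1}$. The churn per step is at most $\eta_i=2^{-p_i}$, and $b_i^2\eta_i\le2$.

Apply Lemma 5 independently in each window, with $n_i=\lceil n\eta_i(2/3)^i\rceil$ points per step. Since $1+\ln b_i\le2p_i\le2^{1-i}p$, the variance of a report is at most
$$\frac1n+\sum_i\frac{4p}n\Big(\frac34\Big)^i\le\frac{1+16p}n .$$
A group costs at most $n+4\sum_i2^{p_i}n_i=O(n+2^p)=O(\Lambda/\epsilon^2)$.

**No archive, non-adaptive.** Following [6], for each $j<p$ and each pair of consecutive multiples of $2^j$, query $\lceil n2^{j-p}\rceil$ fresh points on both versions. This estimates their difference with variance at most $2/n$. Each $C_t-C_0$ is a sum of at most $p$ such differences, all ending by version $t$. A group costs $O(np+2^p)=O(\Lambda^2/\epsilon^2)$. This monitor is non-adaptive, works in real time and needs no archive.

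**All versions at once.** Run $O(\ln(T'/\delta))=O(\ell)$ independent copies in parallel, with root mean squared error $\epsilon/12$ on the kept versions. Each copy is within $\epsilon/6$ of a given $C_t$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ a strict majority of copies is this close at every kept version.

As in [16], report any copy that is within $\epsilon/3$ of a strict majority. On the event above such a copy exists, and its error is at most $\epsilon/2$. ∎

### B.5 Proof of Theorem 3: Lower Bounds

Give every point true label 1, and encode the predictions 1 and 2 by $Z_t(x)=+1$ and $-1$. We construct random histories in which the points are i.i.d. given $\xi\in[-8\epsilon,8\epsilon]^d$, and each update has expected churn at most $40\rho/41$.

The targets are $\psi_i=\mathbb E_\xi Z_{t_i}$ for certain versions $t_1<\dots<t_d$. The estimate $\hat\psi_i$ is $(\hat C_{t_i})_{11}-(\hat C_{t_i})_{12}$, clipped to $[-1,1]$. It differs from the average of $Z_{t_i}$ over $D$ by at most $\sqrt2\|\hat C_{t_i}-C_{t_i}\|$.

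**Reduction to Lemma 6.** Suppose that cost $Q$ is achievable on every dataset. We may assume that the monitor never repeats a query. We may also assume that it stops, with arbitrary reports, if the answers contradict the churn bound. It then makes at most $|D|T$ queries on any history.

Let $|D|\to\infty$ with the other parameters fixed. By Hoeffding's inequality, the probability that some $\rho_t$ exceeds $\rho$ is exponentially small in $|D|$. The average of $Z_{t_i}$ over $D$ is within $|D|^{-1/2}$ of $\psi_i$ in root mean square. Both statements are uniform in $\xi$.

For large $D$, the two guarantees therefore imply the hypotheses of Lemma 6(a) and 6(b), respectively, with $\delta'=4\delta/3$. The expected number of queries is at most $Q+1$ for every $\xi$. If each query adds at most $\beta$ to $\sum_iF_i$, we may take $W=\beta(Q+1)$.

All our constructions have $d/r=\Omega(\rho T\tau^{-1/4})$. For small $\tau_0$, the two guarantees thus give
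$$Q+1=\Omega\Big(\frac d{\beta\epsilon^2}\Big)\qquad\text{and}\qquad Q+1=\Omega\Big(\frac{d\,\ell}{\beta\epsilon^2}\Big), \tag{5}$$
respectively. It remains to bound $d/\beta$ for each row.

**Archive, hindsight.** Let $h=\lceil41\tau/\rho\rceil$, $d=\lfloor T/h\rfloor$ and $t_i=ih$. Each point has independent signs $Y_1,\dots,Y_d$ with means $1-32\tau+\xi_i$, and $Y_0=1$. It also has a uniform phase $j\in[h]$, which is part of the seed. Its prediction switches from $Y_{i-1}$ to $Y_i$ at version $(i-1)h+j$.

Since $\Pr[Y_i=-1]\le20\tau$, the expected churn is at most $40\tau/h\le40\rho/41$. A query reveals at most one new sign, whose mean satisfies $1-\nu^2\ge24\tau$. So $\beta=1/(24\tau)$, $r=1$ and $d/\beta=\Omega(\rho T)$. By (5), this proves the first row.

**A family for the other rows.** Put $\Delta=\rho\lceil\tau^{3/4}/\rho\rceil$ and $H=\tau^{1/4}$. Define
$$f(u)=\frac{\max\{0,\ \ln(H/\max(|u|,\Delta))\}}{\ln(H/\Delta)}.$$
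Thus $f=1$ on $[-\Delta,\Delta]$ and $f=0$ outside $(-H,H)$. For small $\tau_0$ we have $\ln(H/\Delta)\ge\Lambda/3$, so $|f'(u)|\le3/(\Lambda|u|)$ almost everywhere.

Let $c_1<\dots<c_d$ be the multiples of $\Delta$ in $[H,\rho T]$, so that $d=\Theta(\rho T/\Delta)$. Set
$$t_i=c_i/\rho,\qquad f_i(t)=f(\rho t-c_i),\qquad m_t=\sum_i\xi_if_i(t),\qquad\theta_t=m_{t-1}+\frac{m_t-m_{t-1}}\rho .$$
Then $m_0=0$. Uniformly in $u$, we have $\sum_if(u-c_i)=O(H/\Delta)$ and $\sum_i|f'(u-c_i)|=O(1/\Delta)$. Hence $|\theta_t|=O(\epsilon/\Delta)=O(\tau^{1/4})$, which is at most $1/2$ for small $\tau_0$.

Let $Z_0$ be a uniform sign, included in the seed. At step $t$, keep the sign with probability $1-\rho$, and otherwise redraw it with mean $\theta_t$. Then $\mathbb EZ_t=m_t$, and the expected churn is at most $3\rho/4$. The targets satisfy the conditions of Lemma 6 with $r=\lceil H/\Delta\rceil$.

For $a<b$, put $g=(1-\rho)^{b-a}$. The mean of $Z_b$ given $Z_a$ is $\nu=gZ_a+m_b-gm_a$. Here
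$$m_b-gm_a=\sum_{a<t\le b}\rho(1-\rho)^{b-t}\theta_t$$
has absolute value at most $(1-g)/2$. Therefore
$$\partial_i\nu=f_i(b)-gf_i(a),\qquad1-\nu^2\ge(1-g)/2. \tag{6}$$

**Archive, real time.** When the monitor queries $(x,b)$, reveal all the signs $Z_t(x)$ with $t\le b$ that it has not yet seen, in increasing order. This can only help it. By (6) and Cauchy–Schwarz, the sign at step $t$ adds at most
$$\frac2\rho\big(f_i(t)-f_i(t-1)+\rho f_i(t-1)\big)^2\le4\int_{\rho(t-1)}^{\rho t}f'(u-c_i)^2\,du+4\rho f_i(t-1)^2$$
to $F_i$.

Because reports are made in real time, the query counts toward $F_i$ only if $b\le t_i$. It adds nothing if $c_i-\rho b\ge H$. So its total contribution is at most
$$\sum_{i:\ 0\le c_i-\rho b<H}\Big(\frac{36}{\Lambda^2\max(c_i-\rho b,\Delta)}+O(H)\Big)=O\Big(\frac1{\Lambda\Delta}+\frac{H^2}\Delta\Big)=O\Big(\frac1{\Lambda\Delta}\Big).$$
Thus $d/\beta=\Omega(\rho T\Lambda)$, which proves the second row.

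**No archive, or non-adaptive.** The queries of a non-adaptive monitor can be sorted by version, so it suffices to treat a monitor with no archive. Consider a query $(x,b)$, and let $a<b$ be the last version seen for $x$, possibly $0$. By the Markov property and the independence of points, (6) applies to the answer.

Put $w=\rho(b-a)$, so that $\frac12\min(w,1)\le1-g\le\min(w,1)$. If $c_i$ is at distance $u$ from the nearer of $\rho a$ and $\rho b$, then
$$|f_i(b)-f_i(a)|\le\frac3\Lambda\ln\Big(1+\frac w{\max(u,\Delta)}\Big).$$
For each $j\ge0$, at most four centers have $u\in[j\Delta,(j+1)\Delta)$. Hence
$$\sum_i(f_i(b)-f_i(a))^2\le\frac{72}{\Lambda^2}\sum_{j\ge1}\ln^2\Big(1+\frac w{j\Delta}\Big)\le\frac{72w}{\Lambda^2\Delta}\int_0^\infty\ln^2\Big(1+\frac1u\Big)du ,$$
and the integral is finite.

We also have $\sum_if_i(t)^2=O(H/\Delta)=O(1/(\Lambda^2\Delta))$ for every $t$. For $w\le1$, write $\partial_i\nu=f_i(b)-f_i(a)+(1-g)f_i(a)$ and use both estimates. For $w>1$, use only the second. In either case,
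$$\sum_i(\partial_i\nu)^2=O\Big(\frac{\min(w,1)}{\Lambda^2\Delta}\Big).$$
By (6), $\beta=O(1/(\Lambda^2\Delta))$, whenever the reports are made. Thus $d/\beta=\Omega(\rho T\Lambda^2)$, which proves the third row. ∎

### B.6 Proof of Theorem 2: Lower Bound

We again use a large dataset in which every true label is 1.

If $\tau_0V\ge1$, the first row of Theorem 3 with $\rho=\tau_0V/T$ gives cost $\Omega(V/\epsilon^2)$. Otherwise $V=O(1)$, and we use a constant history with i.i.d. signs of mean $\xi_1$. The reduction of Section B.5 and Lemma 6(a), with $d=1$ and $\beta=2$, give cost $\Omega(1/\epsilon^2)=\Omega(V/\epsilon^2)$.

For the term $T/\epsilon$, let $Q_t$ be the expected number of queries to version $t$ on the history that always predicts 1. Form a second history by changing the predictions of version $t$ alone, on a uniformly random set of $\lceil3\epsilon|D|\rceil\le4\epsilon|D|$ points. Its total churn is at most $8\epsilon\le V$.

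The two confusion matrices at $t$ are more than $4\epsilon$ apart. By Markov's inequality, $\hat C_t$ is within $2\epsilon$ of the first matrix with probability at least $3/4$ on the first history, and at most $1/4$ on the second.

Run the monitor with the same seed on both histories. The runs agree unless a query of the first run hits the changed set at version $t$, which has probability at most $4\epsilon Q_t$. So $Q_t\ge1/(8\epsilon)$. Summing over $t$ gives cost at least $T/(8\epsilon)$. The larger of the two lower bounds is at least half their sum. ∎

## References

[1] L. Chen, T. Cai, M. Zaharia, J. Zou. Did the model change? Efficiently assessing machine learning API shifts. arXiv:2107.14203, 2021.

[2] V. B. Balachandran. Pay only for disagreement: Certified no-regression verdicts for model updates with matching label-complexity bounds. arXiv:2609.17560, 2026.

[3] T. Chauvin, C. Lalanne, E. Le Merrer, J.-M. Loubes, F. Taïani, G. Tredan. Token-efficient change detection in LLM APIs. arXiv:2602.11083, 2026.

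[4] X. Zhang, J. Li, Z. Ma, Z. Xia, R. Gan, T. Huo, S. Song. The value of feedback in measuring model regressions. arXiv:2612.49212.

[5] P. Dharangutte, C. Musco. Dynamic trace estimation. NeurIPS, 2021.

[6] D. P. Woodruff, F. Zhang, Q. Zhang. Optimal query complexities for dynamic trace estimation. arXiv:2209.15219, 2022.

[7] P. Gokhale, M. Khodak, S. Silwal. Dynamic estimation of slowly varying sequences. arXiv:2606.23655, 2026.

[8] H. D. Patterson. Sampling on successive occasions with partial replacement of units. *J. Royal Statistical Society B*, 12, 1950.

[9] S. Heinrich, E. Sindambiwe. Monte Carlo complexity of parametric integration. *J. Complexity*, 15, 1999.

[10] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

[11] S. Heinrich. Randomized complexity of parametric integration and the role of adaption I. Finite dimensional case. arXiv:2306.13471, 2023.

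[12] D. G. Horvitz, D. J. Thompson. A generalization of sampling without replacement from a finite universe. *J. American Statistical Association*, 47, 1952.

[13] C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

[14] A. P. Calderón, A. Zygmund. On the existence of certain singular integrals. *Acta Mathematica*, 88, 1952.

[15] R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[16] A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] M. Milani Fard, Q. Cormier, K. Canini, M. Gupta. Launch and iterate: Reducing prediction churn. NeurIPS, 2016.
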